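# Sharp Error Bounds for Generative Modeling using the Sliced Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sliced Wasserstein generators are trained on mini-batches, and the minimizer of their expected loss differs from the data distribution. Existing guarantees bound its squared error by a multiple of $\Delta_n$, the expected loss between two real batches of size $n$. This quantity never decays faster than $1/n$. We show that it can be replaced by the increment $n\Delta_n-(n-1)\Delta_{n-1}$, and we find the optimal constant. For log-concave data in any dimension, the squared error is then $O(1/n)$, without a logarithm. For every density bounded above and below on a convex body in $\mathbb R^d$, $d\ge3$, it is $O(n^{-1-2/d})$, with no smoothness assumption. Both rates are attained. We also determine the exact order for every elliptical log-concave distribution. For Gaussians it is $1/(n\log n)$.*

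## 1. Introduction

The sliced Wasserstein distance $\tilde W_2$ is a convenient training loss because it can be computed by projecting and sorting. A generator, however, sees this distance only through batches. Let $P$ be the data distribution and $Q$ the generated one. Training minimizes

$$L_n(P,Q)=\mathbb E[\tilde W_2^2(\hat P,\hat Q)],$$

where $\hat P$ and $\hat Q$ are independent empirical measures of $n$ samples each. Even with unlimited data and exact optimization, a minimizer $Q_n^*$ is biased.

Deshpande, Zhang and Schwing [9] introduced this training method and bounded its bias in terms of $\Delta_n=L_n(P,P)$. With all distances squared, as their proofs require, their Claim 1 and Corollary 1 read

$$\tilde W_2^2(P,Q)\le16L_n(P,Q),\qquad \tilde W_2^2(P,Q_n^*)\le14\Delta_n.\tag{1}$$

Both constants are now known to be reducible to 1. But $\Delta_n$ is at least of order $1/n$ unless $P$ is a point mass, so no bound of this form can give a faster rate.

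In this paper we go below that rate. The total cost of matching two real batches is $n\Delta_n$, and Eq. (1) charges the generator the *average* cost per pair. We show that it pays only the *marginal* cost

$$\delta_n=n\Delta_n-(n-1)\Delta_{n-1}.$$

In the regime $\Delta_n=O(1/n)$ reported in [9], the leading terms cancel and the squared error is $o(1/n)$. We then estimate $\delta_n$ for two standard classes of distributions, and prove matching lower bounds on the error of $Q_n^*$ itself. Tab. 1 summarizes the rates.

## 2. Related Work

**Mini-Batch Transport:** A pair drawn uniformly from an optimal matching of two batches is a coupling of the two populations. This construction is studied by Fatras *et al.* [10] and by Boïté *et al.* [5, Prop. 3.1]. Applied to each projection, it gives

$$\tilde W_2^2(P,Q)\le L_n(P,Q),\qquad \tilde W_2^2(P,Q_n^*)\le\Delta_n.\tag{2}$$

This is the best general guarantee known to us, and we use it as the baseline. Bellemare *et al.* [2] and Stanczuk *et al.* [14] observed that batch losses can have the wrong minimizer. Nadjahi *et al.* [11] proved consistency of minimum expected sliced Wasserstein estimators.

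**Sample Complexity:** The size of $\Delta_n$ follows from the one-dimensional results of Bobkov and Ledoux [4]. It is $O(\log n/n)$ for log-concave data and of order $\log\log n/n$ for Gaussians. See [13] for the sliced setting, and [15] for minimax estimation of the distance. These results concern the value of the loss, whereas ours concern its minimizer.

**Order Statistics:** Our starting point is the Bernstein–Durrmeyer operator. Its spectrum is due to Derriennic [8], and estimating its error through the Legendre differential operator is classical [7]. Bigot *et al.* [3] studied the bias of empirical quantile functions. Bourarach *et al.* [6] recently used the same operator and spectrum to debias one-dimensional barycenters. We use these tools, together with the smoothing property of the Radon transform [12] and the idea, found in Arya *et al.* [1], of controlling caps of a convex body through polar volumes.

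## 3. Approach

All distributions are on $\mathbb R^d$ and have finite second moments, $P$ is not a point mass, and $n\ge2$. Let $\Omega$ be the unit sphere with its uniform probability measure $d\omega$. Let $f_\omega$ and $g_\omega$ be the quantile functions of the projections of $P$ and $Q$ onto $\omega$. With $\|\cdot\|$ the norm of $L^2(\Omega\times(0,1))$,

$$\tilde W_2(P,Q)=\|f-g\|.$$

We write $\sigma_\omega^2$ for the variance of the projection of $P$, and $v=\int\sigma_\omega^2\,d\omega=\operatorname{tr}\operatorname{Cov}(P)/d$.

The $i$-th smallest of $n$ projected data points has mean $\int_0^1f_\omega\beta_i$, where $\beta_i(u)=n\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}$. The optimal matching pairs the sorted samples, and the two batches are independent. Expanding the squares therefore gives

$$L_n(P,Q)=\|f\|^2+\|g\|^2-2\langle Mf,g\rangle,\qquad Mf_\omega=\frac1n\sum_{i=1}^n\Big(\int_0^1f_\omega\beta_i\Big)\beta_i.\tag{3}$$

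Here $M$ is the Bernstein–Durrmeyer operator. Setting $e=Mf-f$, we obtain

$$L_n(P,Q)-\Delta_n=\|g-Mf\|^2-\|e\|^2.\tag{4}$$

Training thus fits $Mf$ in place of $f$. For $d\ge2$, the family $Mf$ need not come from any distribution on $\mathbb R^d$, which is the main obstacle to lower bounds.

From now on, $Q_n^*$ is any minimizer of $L_n(P,\cdot)$ over all distributions.

### 3.1. Excess loss as an upper bound

We first show that only the loss in excess of $\Delta_n$ matters, up to the marginal cost.

**Claim 1** *For all $P$ and $Q$, we have $\|e\|^2\le\delta_n\le2\|e\|^2$ and*

$$\tilde W_2^2(P,Q)\le2\big(L_n(P,Q)-\Delta_n\big)+4\delta_n.\tag{5}$$

*Moreover, $\delta_n$ is non-increasing in $n$, and $\delta_n\le\Delta_n$.*

**Proof:** See Appendix A.

**Corollary 1** *A minimizer $Q_n^*$ exists, and every minimizer satisfies*

$$\frac{4v}{(n+1)^2}\le\tilde W_2^2(P,Q_n^*)\le4\delta_n.\tag{6}$$

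*In addition:*

1. *If $\Delta_n=O(1/n)$, then $\tilde W_2^2(P,Q_n^*)$ is $o(1/n)$ and is summable over $n$.*
2. *If $P$ is supported on a line, then $\delta_n/2\le\tilde W_2^2(P,Q_n^*)\le\delta_n$.*
3. *The lower bound in Eq. (6) is attained. The upper bound also holds for minimizers over any model class containing $P$, and in that generality the constant 4 is optimal.*

**Proof:** See Appendix B.

### 3.2. Rates for high dimensional distributions

For log-concave data we can evaluate $\delta_n$ up to universal constants. Put

$$q_\omega=f_\omega',\qquad\varepsilon=\frac1{4n},\qquad B_n=\int_\Omega\int_\varepsilon^{1-\varepsilon}q_\omega(u)^2\,du\,d\omega.$$

We call $P$ *elliptical* if it is an invertible affine image of a distribution with a rotation-invariant density.

**Claim 2** *Let $P$ be log-concave. Then $cB_n/n^2\le\delta_n\le10B_n/n^2$ for a universal $c>0$, and*

$$\tilde W_2^2(P,Q_n^*)\le\frac{20B_n}{n^2}\le\frac{480\,v}{n}.\tag{7}$$

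*If $P$ is also elliptical, then $\tilde W_2^2(P,Q_n^*)\ge c_dB_n/n^2$, where $c_d>0$ depends only on $d$.*

**Proof:** See Appendix C.

Log-concavity supplies regularity in each projection separately. In dimension three and above, averaging over projections supplies enough regularity even for a discontinuous density.

**Claim 3** *Let $K\subset\mathbb R^d$ be a convex body, $d\ge3$. Suppose that $P$ is supported on $K$ and has a density between $a$ and $1/a$ there, for some $a>0$. Then*

$$\tilde W_2^2(P,Q_n^*)\le4\delta_n\le C_{K,a}\,n^{-1-2/d}.\tag{8}$$

*If $K$ is a polytope and $P$ is uniform on it, then $\tilde W_2^2(P,Q_n^*)\ge c_K\,n^{-1-2/d}$.*

**Proof:** See Appendix D.

## 4. Results for Specific Distributions

### 4.1. Effect of batch size

| Data distribution | Baseline $\Delta_n$ | $\tilde W_2^2(P,Q_n^*)$ |
|---|---|---|
| Log-concave, worst case for given $v$ | $\Theta(v\log n/n)$ | $\Theta(v/n)$ |
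| Non-degenerate Gaussian | $\Theta(\log\log n/n)$ | $\Theta(1/(n\log n))$ |
| Any density as in Claim 3 | $\Theta(1/n)$ | $O(n^{-1-2/d})$ |
| Uniform on a polytope, $d\ge3$ | $\Theta(1/n)$ | $\Theta(n^{-1-2/d})$ |
| Uniform on an ellipsoid, $d\ge4$ | $\Theta(1/n)$ | $\Theta(n^{-1-4/(d+1)})$ |
| Uniform on an ellipsoid, $d=3$ | $\Theta(1/n)$ | $\Theta(n^{-2}\log n)$ |
| Uniform on an ellipsoid, $d\le2$ | $\Theta(1/n)$ | $\Theta(n^{-2})$ |

Table 1. The guarantee of Eq. (2) and the actual squared error. Constants in the first row are universal. The others may depend on $P$.

The Gaussian and ellipsoid rows follow from Claim 2. For $u\le1/2$, these distributions have $q_\omega(u)\asymp1/(u\sqrt{\log(1/u)})$ and $q_\omega(u)\asymp u^{2/(d+1)-1}$, respectively.

For the lower bound in the first row, take a Laplace distribution on a line. It has $q_\omega(u)=\sigma_\omega/(\sqrt2u)$ for $u\le1/2$, so $B_n\asymp nv$. Claim 2 and part 2 of Corollary 1 then apply.

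### 4.2. Scope of the improvement

A faster rate is not possible for every $P$. If $P$ consists of two atoms, then $\delta_n$ and $\Delta_n$ both have order $n^{-1/2}$, and by part 2 of Corollary 1 so does the squared error. In general one can use the smaller of $4\delta_n$ and $\Delta_n$.

## 5. Conclusions

We showed that the bias of a sliced Wasserstein generator is controlled by the marginal cost of matching real batches. This gives optimal rates for log-concave distributions and for densities bounded above and below on convex bodies in dimension at least three. We have not proved that the lower bound of Claim 2 extends to every log-concave distribution, and we leave this open.

# Appendix

## A. Excess loss as an upper bound

**Proof of Claim 1:** Let $\phi_0,\phi_1,\dots$ be the orthonormal Legendre polynomials on $(0,1)$. By [8] (see also [6, Lemma 4.1]),

$$M\phi_j=\lambda_{n,j}\phi_j,\qquad\lambda_{n,j}=\prod_{i=1}^j\frac{n-i}{n+i}.$$

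In particular, $\lambda_{n,j}=0$ for $j\ge n$. Abbreviate $\lambda=\lambda_{n,j}$ and $x=j(j+1)/n$. For $i<n$, the $i$-th factor lies in $[0,1]$ and between $1-2i/n$ and $\exp(-2i/n)$. Hence, for all $j$,

$$1-x\le\lambda\le\exp(-x).\tag{9}$$

The product formula also gives $(n-1)\lambda_{n-1,j}=(n-1-x)\lambda$.

Put $a_j=\int_\Omega(\int_0^1f_\omega\phi_j)^2d\omega$. Eq. (3) gives $\Delta_n=2\sum_j(1-\lambda)a_j$, so

$$\delta_n=2\sum_j\big(1-(1+x)\lambda\big)a_j,\qquad\|e\|^2=\sum_j(1-\lambda)^2a_j.\tag{10}$$

By Taylor's formula at $\lambda=1$ and by Eq. (9),

$$\tfrac12(1-\lambda)^2\le1-\lambda+\lambda\log\lambda\le1-(1+x)\lambda\le(1-\lambda)^2.$$

This proves $\|e\|^2\le\delta_n\le2\|e\|^2$. By Eq. (4),

$$\|f-g\|^2\le2\|g-Mf\|^2+2\|e\|^2=2\big(L_n(P,Q)-\Delta_n\big)+4\|e\|^2,\tag{11}$$

which implies Eq. (5).

Finally, Eq. (10) also holds for $n=1$ with $\delta_1=\Delta_1$. Since

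$$\Big(1+\frac{j(j+1)}{n-1}\Big)\lambda_{n-1,j}=\Big(1+x-\frac{nx^2}{(n-1)^2}\Big)\lambda\le(1+x)\lambda,$$

we have $\delta_n\le\delta_{n-1}$. As $\Delta_n$ is the average of $\delta_1,\dots,\delta_n$, it follows that $\delta_n\le\Delta_n$. ∎

## B. Bounds for the generated distribution

**Proof of Corollary 1:** By Eq. (4), $\|g\|^2=\frac1d\int|y|^2dQ(y)$ is bounded along a minimizing sequence. A subsequence therefore converges weakly, and its projected quantile functions converge almost everywhere. By Fatou's lemma in Eq. (4), the limit is a minimizer.

The upper bound in Eq. (6) follows from Eq. (5) whenever $L_n(P,Q)\le\Delta_n$. This covers minimizers over any class containing $P$.

For the lower bound, translate $P$ to have mean zero. Then $\|f\|^2=v$ and $\|Mf\|\le\frac{n-1}{n+1}\|f\|$. Let $g^*$ correspond to $Q_n^*$. Optimality under dilations of $Q_n^*$ gives $\|g^*\|^2=\langle g^*,Mf\rangle$, so $\|g^*\|\le\|Mf\|$. Thus $\|f-g^*\|\ge\|f\|-\|Mf\|\ge2\sqrt v/(n+1)$.

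*Part 1.* The partial sums $\sum_{i\le n}\delta_i=n\Delta_n$ are bounded. A non-negative, non-increasing, summable sequence is $o(1/n)$.

*Part 2.* The operator $M$ maps quantile functions to non-decreasing functions, because the Bernstein coefficients in Eq. (3) are expected order statistics. It also fixes constants and commutes with the reflection $u\mapsto1-u$. Applying $M$ to the quantile function of $P$ along its line therefore gives a distribution with $g=Mf$. By Eq. (4), every minimizer has squared error $\|e\|^2$, and Claim 1 applies.

*Part 3.* Let $P$ be uniform on a segment centered at the origin. Then $Mf=\frac{n-1}{n+1}f$, so the squared error is $\|e\|^2=4v/(n+1)^2$. Eq. (10) gives $\delta_n=4v/(n(n+1))$.

For $n\ge3$, let $Q$ be the dilation of $P$ by $\frac{n-3}{n+1}$. Then $g=f+2e$, so $Q$ minimizes the loss over the class $\{P,Q\}$. Its squared error is $4\|e\|^2=\frac{4n}{n+1}\delta_n$. Letting $n\to\infty$ shows that 4 is optimal. ∎

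## C. Log-concave distributions

This appendix proves Claim 2. We omit the index $\omega$ when it is fixed. Since $f_{-\omega}(u)=-f_\omega(1-u)$, the ranges $u<1/2$ and $u>1/2$ contribute equally to all the squared norms and inner products below.

### C.1. The upper bound

We begin with an estimate that needs only $q_\omega\in H^1(\varepsilon,1-\varepsilon)$ for almost every $\omega$. Let $\tilde q$ equal $q$ on $[\varepsilon,1-\varepsilon]$, extended continuously by constants. Let $\tilde f$ be the primitive of $\tilde q$ that equals $f$ on this interval.

The operator $y\mapsto-(u(1-u)y')'$ is symmetric on $H^2(0,1)$ and has eigenvalue $j(j+1)$ at $\phi_j$. Since $0\le1-\lambda_{n,j}\le\min\{1,j(j+1)/n\}$,

$$\|e\|\le\|f-\tilde f\|+\frac1n\big\|(u(1-u)\tilde q)'\big\|.\tag{12}$$

Now let $P$ be log-concave. Almost every projection has a log-concave density. For such a density, $1/q$ is positive and concave on $(0,1)$, and $q(1/2)^2\le12\sigma_\omega^2$ [4, Appendix B]. Consequently,

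$$uq(u)\text{ is non-decreasing},\qquad(1-u)q(u)\text{ is non-increasing},\tag{13}$$

$$q(u)\le\sqrt3\,\sigma_\omega/u\quad\text{for }u\le1/2.\tag{14}$$

Put $b_\omega=\int_\varepsilon^{1/2}q^2$, so that $B_n=2\int b_\omega\,d\omega$. Eq. (14) gives $B_n\le24nv$. Eq. (13) gives

$$\varepsilon q(\varepsilon)^2\le2\int_\varepsilon^{2\varepsilon}q^2\le2b_\omega,\qquad\text{hence}\qquad\|\tilde q\|^2\le3B_n.\tag{15}$$

Eq. (13) also gives $-uq\le(u(1-u)q)'\le(1-u)q$. Thus $|(u(1-u)\tilde q)'|\le\tilde q$ almost everywhere.

For $u<\varepsilon$, both $f(\varepsilon)-f(u)$ and $f(\varepsilon)-\tilde f(u)$ lie between $0$ and $\varepsilon q(\varepsilon)\log(\varepsilon/u)$. Therefore $\int_0^\varepsilon(f-\tilde f)^2\le2\varepsilon^3q(\varepsilon)^2$, and $\|f-\tilde f\|^2\le4\varepsilon^2B_n$. By Eq. (12),

$$\|e\|^2\le\big(\tfrac12+\sqrt3\big)^2B_n/n^2\le5B_n/n^2.\tag{16}$$

With Claim 1 and Eq. (11), this proves all upper bounds in Claim 2.

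### C.2. The direction of the bias

For $u\le1/2$, let $m(u)=(1-z)q(z)$ with $z=\max\{u,\varepsilon\}$. By Eq. (13), $m$ is non-increasing and $0\le m\le\min\{q,\tilde q\}$.

**Lemma 1** *For almost every $\omega$,*

$$e(u)\ge-\frac{\sqrt3\,\sigma_\omega}n\quad\text{for }u\le\tfrac12,\qquad\text{and}\qquad\int_0^{1/2}e\,m\ge\frac{b_\omega}{224\,n}.$$

**Proof:** Eq. (13) implies $f(z)\ge f(u)+uq(u)\log(z/u)$ for all $z\in(0,1)$. Let $H_i$ be the harmonic numbers. We have $\int_0^1\beta_i(z)\log z\,dz=H_{i-1}-H_n$. Averaging over $i-1\sim\mathrm{Bin}(n-1,u)$ gives

$$(M\log)(u)=-\frac1n-\sum_{j=1}^{n-1}\frac{(1-u)^j}j\ge\log u-\frac1n.$$

Since $M$ preserves non-negativity and constants, $e(u)\ge-uq(u)/n$. Eq. (14) gives the first assertion.

For the second, let $\Phi(u)=\int_0^uf$ and $J(u)=\int_0^ue$. The function $\frac1n\sum_{i\le l}\beta_i$ takes values in $[0,1]$ and has integral $l/n$. Since $f$ is non-decreasing, its integral against this function is at least $\Phi(l/n)$. For $N\sim\mathrm{Bin}(n,u)$ we have $\int_0^u\beta_i=\Pr(N\ge i)$, and so

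$$J(u)\ge\mathbb E\,\Phi(N/n)-\Phi(u).$$

Let $\varepsilon\le u\le1/2$ and $D=N/n-u$. By Eq. (13), $\Phi''=q$ is at least $uq(u)/(u+|D|)$ between $u$ and $N/n$.

Put $V=\mathbb ED^2=u(1-u)/n$. Then $\mathbb ED^4\le3V^2+V/n^2\le28u^2V$, so $\mathbb E|D|^3\le6uV$. Taylor's formula and Cauchy–Schwarz yield

$$J(u)\ge\frac{uq(u)}2\,\mathbb E\frac{D^2}{u+|D|}\ge\frac{uq(u)}2\cdot\frac{V^2}{uV+\mathbb E|D|^3}\ge\frac{u\,m(u)}{28n}.$$

Integrating by parts twice and using $m'\le0$, we get

$$\int_0^{1/2}em=(Jm)(\tfrac12)-\int_\varepsilon^{1/2}Jm'\ge\frac1{28n}\Big(\tfrac12m(\tfrac12)^2-\int_\varepsilon^{1/2}umm'\Big)\ge\frac1{56n}\int_\varepsilon^{1/2}m^2.$$

Finally, $m\ge q/2$ on $[\varepsilon,1/2]$. ∎

Lemma 1, Cauchy–Schwarz and Eq. (15) give $\delta_n\ge\|e\|^2\ge cB_n/n^2$.

### C.3. A criterion for lower bounds

To bound the error of $Q_n^*$ from below, we construct a distribution whose loss is sufficiently smaller than that of $P$. It is obtained by moving mass of order $1/n$ out of the projected tails.

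**Lemma 2** *Let $P$ have a log-concave density. Let $0<\kappa\le1/2$, $A\ge1$ and $0<u_0\le1/4$, and put $\eta=(\kappa/448)^2/5$. Let $\Omega'\subset\Omega$ satisfy $\int_{\Omega'}b_\omega\,d\omega\ge\kappa B_n$. Suppose that $\rho$ is a signed measure of total mass zero with $|\rho|\le AnP$, and that*

$$r_\omega(w)=\rho\{x:\omega^\top x\le f_\omega(w)\}$$

*has the following properties:*

- *$|r_\omega(w)|\le A$ for all $\omega$ and $w$;*
- *$r_\omega(w)\ge0$ for all $\omega$ and all $w\le2u_0$;*
- *$r_\omega(w)\ge1$ for $\omega\in\Omega'$ and $\eta\varepsilon/2\le w\le2u_0$.*

*Then $\tilde W_2^2(P,Q_n^*)\ge cB_n/n^2$, where $c>0$ depends only on $\kappa,A,u_0$.*

**Proof:** All constants in this proof depend only on $\kappa,A,u_0$. Let $C_1\ge6/u_0$ be a large constant. If $B_n\le C_1v$, the result follows from Eq. (6). Assume therefore that $B_n>C_1v$. Since $B_n\le24nv$, this implies $\varepsilon<u_0$.

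For $0<\tau\le1/(2A)$, let $Q=P-\tau\rho/n$. This is a probability measure with $P/2\le Q\le3P/2$. Its projected quantiles are $g(u)=f(w)$, where $u=w-\tau r(w)/n$.

Both $u/w$ and $(1-u)/(1-w)$ lie in $[1/2,3/2]$. By Eq. (13) and the mean value theorem,

$$g-f=\frac\tau nk,\qquad k(u)=\vartheta(u)q(u)r(w),\qquad\tfrac12\le\vartheta\le\tfrac32.$$

We have $|r(w)|\le A\min\{1,2nu,2n(1-u)\}$. Eq. (13) then gives $|k|\le2A\tilde q$, so $\|k\|^2\le12A^2B_n$.

Let $k_0=m/2$ on $\Omega'\times[\eta\varepsilon,u_0]$, and $k_0=0$ elsewhere. For $u\le u_0$, the assumptions give $k\ge k_0\ge0$. By Lemma 1, on this range

$$ek\ge ek_0-\sqrt3\,\sigma_\omega k/n.$$

For $u_0<u\le1/2$, both $|k|$ and $m$ are at most $C\sigma_\omega$. Using Cauchy–Schwarz, Eqs. (15) and (16), and Lemma 1, we obtain

$$\begin{aligned}\langle e,k\rangle&\ge\int_{\Omega'}\int_0^{1/2}em-\int_\Omega\int_0^{\eta\varepsilon}|e|m-\frac{C\sqrt{vB_n}}n\\&\ge\Big(\frac\kappa{224}-\sqrt{5\eta}-\frac C{\sqrt{C_1}}\Big)\frac{B_n}n.\end{aligned}$$

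The constant $C$ depends on neither $C_1$ nor $\tau$. For large $C_1$, the right side is at least $\kappa B_n/(896n)$. Taking $\tau$ to be a small constant now gives

$$\|g-Mf\|^2=\|e\|^2-\frac{2\tau}n\langle e,k\rangle+\frac{\tau^2}{n^2}\|k\|^2\le\|e\|^2-\frac{cB_n}{n^2}.$$

By Eq. (4), the same upper bound holds for $\|g^*-Mf\|^2$. Hence, by Eq. (16),

$$\|g^*-f\|\ge\|e\|-\|g^*-Mf\|\ge\frac{cB_n}{2n^2\|e\|}\ge\frac{c'\sqrt{B_n}}n.\qquad∎$$

### C.4. Elliptical distributions

The case $d=1$ follows from part 2 of Corollary 1 and Sec. C.2. For $d\ge2$ we apply Lemma 2 with $\Omega'=\Omega$ and $\kappa=1/2$. Its conditions on $\rho$ are then affine invariant. We may thus assume that the density of $P$ is a non-increasing function of $|x|$.

Let $T(t)=P\{x_1>t\}$. For $0<\alpha\le1/4$, define $t_1,t_2$ by $T(t_1)=\alpha$ and $T(t_2)=\alpha/2$. We will construct a signed measure $\rho_\alpha$ with $|\rho_\alpha|\le C_dP/\alpha$, whose projections are symmetric probability measures on $\{t_1\le|t|\le t_2\}$. Then

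$$\rho=2(\rho_{\eta\varepsilon/2}-\rho_{1/4})$$

satisfies Lemma 2, with $u_0=1/16$ and with $A$ depending only on $d$.

*A lower bound on the density.* Put $\ell=t_2-t_1$. Since $T$ is log-concave and $T(0)=1/2$, we have $\ell\le t_1$ and $T(t_2+j\ell)\le2^{-j}\alpha/2$ for $j\ge1$.

On a centered sphere of radius at least $t_2+2j\ell$, the cap $\{x_1>t_2+j\ell\}$ has at least half the height of the cap $\{x_1>t_2\}$. It therefore has at least a fraction $\gamma_d>0$ of its area. Choosing $j=j(d)$ with $2^{-j}\le\gamma_d/2$ gives

$$P\{x_1>t_2,\ |x|\ge t_2+2j\ell\}\le\alpha/4.$$

The set $\{x_1>t_2,\ |x|<t_2+2j\ell\}$ thus has mass at least $\alpha/4$. Its volume is at most $C_d\,\ell(t_1\ell)^{(d-1)/2}$. By radial monotonicity, the density of $P$ on $\{|x|\le t_2\}$ is at least

$$c_d\,\alpha\,\ell^{-1}(t_1\ell)^{-(d-1)/2}.\tag{17}$$

*Construction of $\rho_\alpha$.* We use the classical inversion of the Abel transform. Fix a smooth probability density $\chi$ supported in $[0,1]$. Put $i=\lceil(d-1)/2\rceil$ and $\zeta_0=(-1/\pi)^i\chi^{(i)}$. For odd $d$ let $\zeta=\zeta_0$, and for even $d$ let $\zeta(z)=\int_{\mathbb R}\zeta_0(z+y^2)\,dy$.

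In both cases $\zeta$ is bounded and vanishes on $[1,\infty)$. Applying the identity $\int_{\mathbb R^2}h(z+|y|^2)\,dy=\pi\int_z^\infty h$ a total of $i$ times gives

$$\int_{\mathbb R^{d-1}}\zeta(z+|y|^2)\,dy=\chi(z)\qquad(z\in\mathbb R).$$

Let $R=t_2^2-t_1^2\ge2t_1\ell$ and $Z=\int_{\mathbb R}\chi((t^2-t_1^2)/R)\,dt\ge R/t_2\ge\ell$. Define

$$\rho_\alpha(dx)=Z^{-1}R^{-(d-1)/2}\,\zeta\big((|x|^2-t_1^2)/R\big)\,dx.$$

Every projection of $\rho_\alpha$ has density $Z^{-1}\chi((t^2-t_1^2)/R)$, as required. The measure is supported in $\{|x|\le t_2\}$, so Eq. (17) gives $|\rho_\alpha|\le C_dP/\alpha$. This completes the proof of Claim 2. ∎

## D. Densities on a convex body

This appendix proves Claim 3. Constants depend only on $K$ and $a$. Let $p_\omega$ and $F_\omega$ be the projected density and distribution function of $P$. A superscript $0$ refers to the uniform distribution on $K$.

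### D.1. The upper bound

By the Brunn–Minkowski inequality, $(F^0)^{1/d}$ is concave on the projection of $K$. Equivalently, $z\mapsto f^0(z^d)$ is convex, so $u^{1-1/d}q^0(u)$ is non-decreasing.

We have $p\asymp p^0$, $F\asymp F^0$ and $1-F\asymp1-F^0$. Applying Eqs. (13) and (14) to $q^0$ gives

$$q(u)\asymp q^0(u)\le Cu^{1/d-1}\qquad(u\le1/2).\tag{18}$$

Let $\psi$ be a bounded, compactly supported function with one-dimensional marginals $\psi_\omega$. The Fourier slice identity $\widehat{\psi_\omega}(\xi)=\hat\psi(\xi\omega)$ and Plancherel's theorem give

$$\int_\Omega\int_{\mathbb R}|\xi|^{d-1}|\widehat{\psi_\omega}(\xi)|^2\,d\xi\,d\omega=C_d\int_{\mathbb R^d}\psi^2.\tag{19}$$

Since $d\ge3$, almost every $p_\omega$ lies in $H^1(\mathbb R)$. For these directions $q\in H^1_{\rm loc}(0,1)$ and $q'=-p'(f)q^3$, so Eq. (12) applies.

Eq. (18) gives $\|f-\tilde f\|^2\le C\varepsilon^{1+2/d}$ and $\|\tilde q\|^2\le C\varepsilon^{2/d-1}$. It remains to prove that

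$$\int_\Omega\int_{u/2}^uq_\omega'(z)^2\,dz\,d\omega\le Cu^{2/d-3}\qquad(0<u\le1/2).\tag{20}$$

Indeed, summing over dyadic $u$ then gives $\int_\Omega\int_\varepsilon^{1/2}z^2q'(z)^2\le C\varepsilon^{2/d-1}$. Eq. (12) yields $\|e\|^2\le Cn^{-1-2/d}$, and Claim 1 gives Eq. (8).

Fix $u$. Let $I_\omega=(f_\omega(0),f_\omega(u))$, and let $s_\omega\le Cu^{1/d}$ be its length. For $s$ an integer power of 2, put

$$\Omega_s=\{\omega:s/2<s_\omega\le s\},\qquad U_s=\bigcup_{\omega\in\Omega_s}\{x\in K:\omega^\top x<f_\omega(u)\}.$$

*Step 1: the volume of $U_s$ is at most $Cu^2s^{-d}$.* Take $x\in U_s$ and a corresponding $\omega\in\Omega_s$. Let $y_0$ minimize $\omega^\top y$ over $K$, and set

$$\Gamma=\{y\in K:\omega^\top(y-y_0)\le2s_\omega\},\qquad S=\Gamma-\Gamma.$$

Shrinking $\Gamma$ by the factor $1/2$ about $y_0$ maps it into a cap of mass $u$, so $|\Gamma|\le Cu$. The Rogers–Shephard inequality gives $|S|\le4^d|\Gamma|\le Cu$. Also, $\Gamma$ contains $y_0+\frac{s_\omega}{\operatorname{diam}K}(K-y_0)$, so $S$ contains a centered ball of radius $cs$.

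By John's theorem, the polar body satisfies $|S||S^\circ|\ge c_d$. Hence the set $\Xi=\omega+\frac{s_\omega}2S^\circ$ has volume at least $cs^d/u$, and it lies in a centered ball of radius $C$. The directions of its non-zero elements therefore have measure at least $cs^d/u$.

Let $\xi\in\Xi\setminus\{0\}$. If $y\in K$ and $\omega^\top(y-y_0)=2s_\omega$, then $y-x\in S$, and so $\xi^\top(y-x)\ge s_\omega/2>0$. The convex set $\{y\in K:\xi^\top(y-x)\le0\}$ contains $x$ and avoids all such $y$. It is therefore contained in $\Gamma$.

We have shown that each $x\in U_s$ satisfies $F_\theta(\theta^\top x)\le Cu$ for a set of directions $\theta$ of measure at least $cs^d/u$. For fixed $\theta$ and $X\sim P$, the variable $F_\theta(\theta^\top X)$ is uniform on $(0,1)$. Fubini's theorem gives $P(U_s)\,s^d/u\le Cu$. Since $|U_s|\le P(U_s)/a$, Step 1 follows.

*Step 2: smoothing within caps.* Let $\psi$ be the density of $P$ multiplied by $1_{U_s}$, and put $E_\omega=\int|\xi|^{d-1}|\widehat{\psi_\omega}|^2d\xi$. By Eq. (19) and Step 1,

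$$\int_\Omega E_\omega\,d\omega\le Cu^2s^{-d}.\tag{21}$$

For $\omega\in\Omega_s$, we have $\psi_\omega=p_\omega$ on $I=I_\omega$. Split $\psi_\omega=h_1+h_2$, where $h_1$ contains the frequencies $|\xi|\le1/s$. Then

$$\int_{\mathbb R}\Big(s^{-2}h_2^2+(h_2')^2+s^{2d-2}(h_1^{(d)})^2\Big)\le Cs^{d-3}E_\omega.$$

On an interval of length between $s/2$ and $s$, the standard interpolation inequality reads

$$\int_I(h_1')^2\le C\int_I\Big(s^{-2}h_1^2+s^{2d-2}(h_1^{(d)})^2\Big).$$

Since $h_1=p-h_2$ on $I$, these two estimates give

$$\int_I(p')^2\le Cs^{-2}\int_Ip^2+Cs^{d-3}E_\omega.\tag{22}$$

*Step 3: summation.* By Eq. (18), and Eq. (13) for $q^0$, we have $q\asymp q(u)$ on $[u/2,u]$ and $q\ge cq(u)$ on $(0,u]$. Thus $q(u)\le Cs/u$ and $\int_Ip^2=\int_0^udz/q(z)\le Cu/q(u)$. A change of variables and Eq. (22) now give

$$\int_{u/2}^u(q')^2\le Cq(u)^5\int_I(p')^2\le Cs^2u^{-3}+Cs^{d+2}u^{-5}E_\omega.$$

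By Eq. (21), the integral of this over $\Omega_s$ is at most $Cs^2u^{-3}$. Summing over dyadic $s\le Cu^{1/d}$ proves Eq. (20).

### D.2. The lower bound for polytopes

Let $P$ be uniform on a polytope $K$, with one vertex placed at the origin. There is a set $\Omega'$ of directions, of positive measure, such that $\omega^\top x\ge c|x|$ for all $x\in K$ and $\omega\in\Omega'$.

For these directions, $f_\omega(0)=0$ and $F_\omega(t)\le Ct^d$ for $t\ge0$. Hence $f_\omega(z^d)\ge cz$. Since this function of $z$ is convex and vanishes at 0, we get $q_\omega(u)\ge cu^{1/d-1}$. Together with Eq. (18),

$$\int_{\Omega'}b_\omega\,d\omega\asymp B_n\asymp n^{1-2/d}.$$

The parameters $\kappa$ and $\eta$ of Lemma 2 can thus be chosen independently of $n$.

Fix a ball $K'$ whose concentric triple lies in $K$. Every closed half-space that meets $K'$ contains a translate of $K'$ lying in $K$, and so has mass at least $P(K')$. Put $u_0=P(K')/4$.

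For a small constant $\gamma\in(0,1)$, let $\rho$ be the uniform distribution on $\gamma n^{-1/d}K$ minus the uniform distribution on $K'$. Then

$$|\rho|\le\big(n\gamma^{-d}+1/P(K')\big)P,\qquad|r_\omega|\le1.$$

Half-spaces of mass at most $2u_0$ miss $K'$, so $r_\omega(w)\ge0$ for $w\le2u_0$.

For $\omega\in\Omega'$, a half-space $\{\omega^\top x\le t\}$ that does not contain $\gamma n^{-1/d}K$ has mass at most $C\gamma^d/n$. For small $\gamma$, this is less than $\eta\varepsilon/2$. Hence $r_\omega(w)=1$ for $\eta\varepsilon/2\le w\le2u_0$, and Lemma 2 gives $\tilde W_2^2(P,Q_n^*)\ge c_Kn^{-1-2/d}$. ∎
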